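# Linear-programming Decoding of Non-binary LDPC Codes near Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close the linear-programming (LP) decoder of Flanagan, Skachek, Byrne and Greferath can come to capacity with low-density parity-check (LDPC) codes over a large field $\mathbb F_q$. We consider a class of $q$-ary channels whose capacity, as a fraction of $\log q$, is bounded away from $0$ and $1$. The class includes orthogonal modulation over AWGN, and randomly scrambled binary images of the symbols sent over the binary symmetric channel. On these channels we construct codes whose relative gap to capacity is $O((\log q)^{-1/3})$, and $O(1/\log q)$ at fixed rational rates. Conversely, on the same channels, every parity-check matrix of bounded column weight leaves a gap of at least $(\log q)^{-O(1)}$. The construction also shows that, at any fixed signal-to-noise ratio, LDPC codes over $\mathbb Z_q$ with $q$ prime come within $O(1/\log q)$ of the capacity of $q$-ary PSK under LP decoding.

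## 1 Introduction

Codes whose symbols map directly to modulation signals are a natural choice for coded modulation. Flanagan, Skachek, Byrne and Greferath [1], [2] extended the LP decoder of Feldman, Wainwright and Karger [3] to such codes. Their decoder has the maximum-likelihood (ML) certificate property: any codeword that it outputs is an ML codeword. It is natural to ask how much rate this certificate costs.

For binary LDPC codes, LP decoding corrects a constant fraction of errors [4]. However, its threshold vanishes as the check degree grows [5], and neither spatial coupling [6] nor the standard hierarchies [7] remove this limitation. Feldman and Stein [8] reached capacity by replacing the parity checks with block codes that are themselves close to capacity. For a gap $\varepsilon$ these have length $\Omega(\varepsilon^{-2})$, and the LP has a variable for each local codeword. For non-binary cycle codes, Apte et al. [9] recently proved a recovery guarantee that does not depend on the alphabet size. Pelleriti and Pokutta [10] gave lower bounds for arbitrary LP formulations, under an assumption of exact independence on all small sets of coordinates. We do not make that assumption here.

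In this work, we keep ordinary parity checks and let the field grow. We prove two results for the *regular* channels of Definition 2.1 and all large $q$.

* There are LDPC codes on which the decoder of [1] has relative gap to capacity $O((\log q)^{-1/3})$, and $O(1/\log q)$ at fixed rational rates (Theorem 5.1).
* Every parity-check matrix of bounded column weight leaves a gap of at least $(\log q)^{-O(1)}$. Its entries, row weights and cycles are unrestricted (Theorem 6.1).

In this setting the best gap is therefore $(\log q)^{-\Theta(1)}$, although we do not determine the exponent. The first result carries over to PSK. It also gives LP decoders of size $\exp(O(1/\varepsilon))$ per channel use on every discrete channel with positive transition probabilities, in place of the $\exp(\Omega(\varepsilon^{-2}))$ of [8].

Several ideas come from earlier work. The construction combines Viterbi's analysis of convolutional codes [11], multilevel concatenation [12], and an expansion argument in the spirit of [4]. The lower bound uses the fact that a good code has nearly ideal output statistics [13]. It also uses a closure operation of the kind found in integrality-gap proofs [14].

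## 2 General Settings

All logarithms are natural, and $m=\log q$. Let $\mathcal C\subseteq\mathbb F_q^n$ have parity-check matrix $\mathcal H$. A codeword $\mathbf c$ is sent over a memoryless channel with densities $p(y\mid\alpha)$. Given a reference density $p_*$, the *score* of a symbol $\alpha$ is
$$\iota_\alpha(y)=\log\frac{p(y\mid\alpha)}{p_*(y)} .$$

The polytope $\mathcal Q$ consists of the tuples $\mathbf f=(f_1,\dots,f_n)$ of distributions on $\mathbb F_q$ that are *feasible* for every row of $\mathcal H$. Feasibility means that the $f_v$ in the support of the row are the marginals of some distribution on its solutions. The LP decoder computes
$$\operatorname{val}(\mathbf y)=\max_{\mathbf f\in\mathcal Q}\ \sum_v\sum_\alpha f_v(\alpha)\,\iota_\alpha(y_v),$$
and succeeds if the maximizer that it returns is the point mass at $\mathbf c$. This is the decoder of [1], whose objective differs only by a sign and an additive constant. Our results hold however ties are broken.

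**Definition 2.1.** Let $0<\kappa<1/2$ and $\theta=1+q^{-\kappa}$. A channel is *$\kappa$-regular with parameter $J$* if $\kappa m\le J\le(1-\kappa)m$ and the following hold for some $p_*$.

* **(R1)** If $\alpha$ is sent, $\iota_\alpha$ is distributed as a sum of $\ell$ independent copies of a variable $Z$. Here $\ell$ and $Z$ do not depend on $\alpha$, and
$$\kappa m\le\ell\le m/\kappa,\qquad \ell\,\mathbb EZ=J,\qquad \operatorname{Var}Z\ge\kappa,\qquad \mathbb Ee^{\kappa|Z|}\le1/\kappa .$$
* **(R2)** If $\alpha$ is sent and $\beta\neq\alpha$, then $\mathbb Ee^{\iota_\beta}\le\theta$.
* **(R3)** The variable $M=\max_\beta|\iota_\beta|$ satisfies $\mathbb EM^2\le m^2/\kappa$, both under $p_*$ and under every input.
* **(R4)** There are functions $g_\alpha(y)\ge0$ such that, under $p_*$,
$$\mathbb Eg_\alpha=1,\qquad \mathbb Eg_\alpha^2\le e^Jm^{1/\kappa},\qquad \mathbb Eg_\alpha g_\beta\le\theta\quad(\alpha\ne\beta).$$
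Moreover, outside a set of outputs of $p_*$-probability at most $m^{-4}$, every $\alpha$ with $g_\alpha(y)>0$ has $\iota_\alpha(y)\ge J+1$.

Condition (R4) says that pure noise singles out a list of symbols that beat the mean score of a transmitted symbol. Section 3 gives examples.

Throughout, $q$ is sufficiently large, and $c,C$ are positive constants that may change from line to line. They depend only on $\kappa$, and in Section 6 also on the column weight. By (R1), when $\alpha$ is sent,
$$\mathbb Ee^{\lambda(\iota_\alpha-J)}\le e^{C\lambda^2m}\quad(|\lambda|\le c),\qquad \Pr(\iota_\alpha>m)\le e^{-cm}. \tag{1}$$

**Proposition 2.2.** *The capacity of a $\kappa$-regular channel lies between $J-q^{-c}$ and $J$.*

**Proof.** The capacity is at most $\max_\alpha D(p(\cdot\mid\alpha)\,\|\,p_*)=J$. The uniform input achieves $J-\mathbb E\log(X+X')$, where $X=e^{\iota_\alpha}/q$ and $X'=\sum_{\beta\ne\alpha}e^{\iota_\beta}/q$. For a small constant $\lambda>0$, Jensen's inequality, (1) and (R2) give
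$$\mathbb E\log(X+X')\le\lambda^{-1}\log\big(\mathbb EX^\lambda+\theta^\lambda\big)\le q^{-c}. \qquad\square$$

We will use the following consequence of the Berry–Esseen theorem twice. Split $N$ independent variables into $B$ groups, each of size at least $N/(2B)$. Suppose that each group has variance at least a constant times its size, and has sufficiently small Lyapunov ratio. Each group then exceeds its mean by the square root of its size with probability at least $c$. Hence the total $T$ satisfies
$$\Pr\big(T-\mathbb ET\ge\sqrt{BN/2}\big)\ge c^B, \tag{2}$$
and the same holds for $-T$.

## 3 Examples of Regular Channels

Let $W$ be a channel with finite input alphabet $\mathcal X$, input distribution $P$ and output density $W_P$. Put $\iota(x;y)=\log\big(W(y\mid x)/W_P(y)\big)$ and $I=\mathbb E\,\iota(X;Y)$. We assume that, for some $\kappa_0>0$,
$$I\ge\kappa_0,\qquad \mathbb E\exp\Big(\kappa_0\max_x|\iota(x;Y)|\Big)\le1/\kappa_0,\qquad \mathbb E\operatorname{Var}\big(\iota(X;Y)\mid Y\big)\ge\kappa_0. \tag{3}$$

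**Definition 3.1.** A *mapper* is a random map $\varphi:\mathbb F_q\to\mathcal X^\ell$ with two properties. Each $\varphi(\alpha)$ has law $P^\ell$. For $\alpha\neq\beta$, the law of $(\varphi(\alpha),\varphi(\beta))$ is at most $1+q^{-1/2}$ times $P^\ell\times P^\ell$.

The *mapped channel* sends $\varphi(\alpha)$ through $\ell$ uses of $W$. The mapper is drawn independently for each code symbol, independently of the code, and is known to the receiver.

**Proposition 3.2.** *The following channels are $\kappa$-regular for large $q$, with $\kappa$ depending only on $\kappa_0$, provided that $\kappa_0\le J/m\le1-\kappa_0$:*

1. *orthogonal modulation over AWGN, with $J=E_s/N_0$;*
2. *a mapped channel satisfying (3), with $J=\ell I$.*

**Proof.**

1. The output has independent coordinates $y_\beta\sim N(\sqrt{2J}\,\mathbf 1[\beta=\alpha],1)$. Let $p_*$ be the law of the noise alone. Then $\iota_\beta=\sqrt{2J}\,y_\beta-J$, and (R1)–(R3) hold with $\ell=\lceil m\rceil$. Under $p_*$ the events $\{\iota_\alpha\ge J+1\}$ are independent, and each has probability $\pi\ge ce^{-J}/\sqrt m$. Take $g_\alpha=\mathbf 1[\iota_\alpha\ge J+1]/\pi$.

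2. The output is $(\varphi,y)$. Under $p_*$, let $y\sim W_P^\ell$ be independent of $\varphi$. Then $\iota_\beta=\sum_t\iota(\varphi(\beta)_t;y_t)$, and (R1)–(R3) follow from (3) and Definition 3.1.

   For (R4), split the $\ell$ positions into $B=\lceil C'\log m\rceil$ nearly equal groups, where $C'$ is large. By Bernstein's and Rosenthal's inequalities, the following hold for all $y$ outside a set of probability $m^{-4}$:

   * $|\iota(x;y_t)|\le C\log m$ for all $x$ and $t$;
   * the conditional mean of $T=\sum_t\iota(X_t;y_t)$ given $y$ is within $C\sqrt{m\log m}$ of $J$;
   * each group has conditional variance at least $\kappa_0/2$ times its size.

   For such $y$, (2) shows that both $T\ge J+1$ and $T<J+1$ have conditional probability at least $m^{-C}$.

   Take two independent samples of $X$ given $y$, and turn the first into the second one coordinate at a time. Each intermediate word has the same conditional law. If the two ends lie on opposite sides of $J+1$, some word on the way has $T\in[J+1,\,J+C\log m]$. So this interval has conditional probability at least $m^{-C}$.

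   The conditional law is $e^TP^\ell$. Therefore $\pi(y)=P^\ell(T\ge J+1)\ge e^{-J}m^{-C}$. Take $g_\alpha=\mathbf 1[\iota_\alpha\ge J+1]/\pi(y)$ for these $y$, and $g_\alpha=1$ for the others. $\square$

## 4 Polytope Properties

We begin with two standard facts. First, suppose that the Tanner graph of some rows is a forest. Their local distributions can then be glued along the forest into one distribution on words satisfying all of those rows.

Second, for $\mathbf f\in\mathcal Q$ put $u_v=1-f_v(c_v)$. Two solutions of a check never differ in exactly one position, so every check with support $R$ satisfies
$$2\max_{v\in R}u_v\le\sum_{v\in R}u_v. \tag{4}$$

The next proposition shows that a few checks prevent $u$ from concentrating.

**Proposition 4.1.** *Let $d\ge16$ divide $N$, and let $r=4\log d/\log(9/8)$. There are $4N/d$ checks of weight $d$ on $N$ symbols, with each symbol in four checks, that have the following property. If $u\ge0$ satisfies (4) for these checks, then for all $G\ge0$,*
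$$\sum_vG_vu_v\le4\Big(\frac1N\sum_vG_v^r\Big)^{1/r}\sum_vu_v .$$

**Proof.** Take the parts of four independent random partitions into sets of size $d$. Place the elements of a set of size $s\le N/d^6$ one at a time in each partition. Each of the $4s$ placements falls into an occupied part with conditional probability at most $ds/N$. The probability that some such set meets fewer than $9s/4$ checks is therefore at most
$$\sum_{1\le s\le N/d^6}(eN/s)^s\,2^{4s}(ds/N)^{7s/4}\le\sum_{s\ge1}\big(16e\,d^{-11/4}\big)^s<1 .$$
Fix partitions for which there is no such set.

Let $|S|\le N/d^6$, and let $S^+$ be the union of the checks that meet $S$, so that $|S^+|\le d^2|S|$. Apply the expansion property to each set $\{v\in S:u_v>t\}$ and integrate over $t$. With (4), this gives
$$\tfrac94u(S)\le\sum_{R:\,R\cap S\ne\emptyset}\ \max_{v\in R\cap S}u_v\le2u(S^+).$$
Thus $u(S^+)\ge\frac98u(S)$. Iterating for as long as the size permits, we obtain for every $S$
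$$u(S)\le(9/8)^3(|S|/N)^{2/r}\sum_vu_v .$$

Let $\bar G$ be the $r$-th power mean of $G$. The set $\{v:G_v>t\}$ has density at most $\min\{1,(\bar G/t)^r\}$. Apply the last inequality to this set and integrate over $t$. $\square$

Let $U$ denote the uniform distribution on $\mathbb F_q$.

**Proposition 4.2.** *Consider a check of weight three.*

1. *Suppose that $(\pi_i)$ is feasible, and that the distributions $f_i$ satisfy $\|f_i-\pi_i\|_1\le\zeta$ for $i=1,2,3$. Then $\big((f_i+6\zeta U)/(1+6\zeta)\big)$ is feasible.*
2. *Suppose that $(f_i)$ is feasible, and that $t_i\in[0,1]$ satisfy $t_i\le2t_j$ for all $i,j$. Then $\big((1-t_i)f_i+t_iU\big)$ is feasible.*

**Proof.** Any triple with at least two entries equal to $U$ is feasible.

1. Let $\pi$ be a distribution on solutions with marginals $\pi_i$. Multiply $\pi(x)$ by $\prod_i\min\{1,f_i(x_i)/\pi_i(x_i)\}$. This removes mass $\beta\le3\zeta$ and leaves marginals $f_i-r_i$, where $r_i\ge0$ has mass $\beta$. Add measures on solutions with marginals $(r_1,\beta U,\beta U)$, $(\beta U,r_2,\beta U)$ and $(\beta U,\beta U,r_3)$. Finally, add uniform mass $6\zeta-2\beta$ and normalize.

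2. Assume $t_1\ge t_2\ge t_3$. Replace $f_i$ by $U$ on the index set $\emptyset$, $\{1,2\}$, $\{1,3\}$ or $\{1,2,3\}$, with respective probabilities $1-t_1$, $t_1-t_3$, $t_1-t_2$ and $t_2+t_3-t_1$. $\square$

## 5 Codes Approaching Capacity

**Theorem 5.1.** *Consider a $\kappa$-regular channel with parameter $J$ and $q\ge q_0(\kappa)$. Let $1\le a<b$ be integers with $a/b\le J/m$ and $b^2\le cm$. There is a sequence of linear codes over $\mathbb F_q$, with lengths $n\to\infty$, such that:*

1. *their parity-check matrices have column weight at most $10$ and row weight at most $m^2$;*
2. *$\dim\mathcal C/n\ge a/b-Cb^2/m$;*
3. *the failure probability of the LP decoder tends to $0$, uniformly in the transmitted codeword.*

The choice $b=\lceil m^{1/3}\rceil$ and $a=\lfloor bJ/m\rfloor$ gives a relative gap of $O(m^{-1/3})$. If $0\le J/m-a/b=O(1/m)$ for a fixed fraction $a/b$, the relative gap is $O(1/m)$.

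**Proof.**

*1. The inner code.* Put $\rho=1-a/b$, so that $\rho\ge\kappa$. Choose $L=2^{k_0}\ge2$ such that $A=m/(b^2L)$ lies in $[A_0,2A_0)$. The constant $A_0$ is fixed in step 4. The symbols are divided into blocks of length $L$.

Associate the $i$-th symbol of a block with the interval
$$\Big[\tfrac1{2b}+(i-1)\rho,\ \tfrac1{2b}+i\rho\Big].$$
For each unit interval $[j-1,j]$ that meets these intervals, require the symbols that meet it to sum to zero. There are at most $\rho L+2$ such *inner checks* per block.

Every endpoint is at distance at least $1/(2b)$ from the integers. Hence checks $j$ and $j+1$ share exactly one symbol, which we call *link* $j$, and $j<L$. No other two checks share a symbol, so the inner Tanner graph of a block is a tree.

*2. The outer checks.* For $1\le k\le k_0$, let $P_k$ consist of the links, in all blocks, whose index is an odd multiple of $L/2^k$. Let $P_{k_0+1}$ consist of all symbols. Each block contributes the same number of symbols to $P_k$, and this number is at most $2^k$.

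On each nonempty $P_k$, impose the checks of Proposition 4.1 with $d=4^{k+1}$ and all coefficients $1$. We take the number of blocks to be divisible by $4^{k_0+2}$. The corresponding exponent is $r_k\le100k$.

This adds at most $\sum_k2^{-k}\le1$ check per block. The rate is therefore at least $a/b-3/L$, and claims 1 and 2 follow.

*3. The cost of a burst.* Call a nonzero inner codeword $\mathbf x$ of a block a *burst* if its support $S$ is connected through the inner checks. Every inner codeword is the sum of its bursts, which have disjoint supports. Put $\xi_v=\iota_{c_v}(y_v)$, and define the cost
$$\Lambda(\mathbf x)=\sum_{v\in S}\big(\xi_v-\iota_{c_v+x_v}(y_v)\big).$$

The checks that meet $S$ are consecutive. Let $h$ be their number. The $h-1$ links between them lie in $S$. The first check also contains a symbol of $S$ that lies in none of the others. These $h$ columns form a nonsingular triangular matrix, so at most $q^{|S|-h}$ bursts have support $S$. Define
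$$X=\log\sum_{\text{bursts }\mathbf x}q^{h-|S|}\exp\sum_{v\in S}\iota_{c_v+x_v}(y_v).$$
By (R2), $\mathbb Ee^X\le(1+\theta)^L\le3^L$.

Let $\bar S\supseteq S$ be the run of symbols whose intervals lie inside the union of the $h$ unit intervals. By the position of the endpoints, $\rho|\bar S|\le h-1/b$. With $z_v=(m-\xi_v)_+-\rho m$, we obtain
$$\Lambda(\mathbf x)\ \ge\ mh-\sum_{v\in S}(m-\xi_v)-X\ \ge\ \frac mb-\sum_{v\in\bar S}z_v-X. \tag{5}$$

If $h\le2$, give the burst *level* $k_0+1$. Otherwise, give it the level $k\le k_0$ for which $2L/2^k\le h-1<4L/2^k$. In both cases a burst of level $k$ is nonzero somewhere on $P_k$, and $|\bar S|\le4L/(\kappa2^k)$.

*4. Cheap short bursts are rare.* For each block, let $G_k\ge0$ be the least number such that all of its bursts of level $k$ satisfy $\Lambda/m\ge1/(2b)-G_k$.

Suppose that $G_k>t\ge0$, and take a burst that witnesses this. Split its run $\bar S$ at a symbol of $P_k$. By (5), either $X$ or one of the two resulting partial sums of the $z_v$ exceeds $x=m(1+bt)/(6b)$.

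If $\xi_v\le m$ then $z_v\le J-\xi_v$, and otherwise $z_v<0$. So (1) gives $\mathbb Ee^{\lambda z_v}\le(1+e^{-cm})e^{C\lambda^2m}$ for $0\le\lambda\le c$. Take $\lambda=\lambda_02^k/(bL)$, with $\lambda_0$ a small constant. Fix a starting symbol and a direction. By the maximal inequality for supermartingales, the probability that some partial sum of at most $4L/(\kappa2^k)$ terms exceeds $x$ is at most
$$2\exp\big(C\lambda_0^2A2^k-\lambda_0A2^k(1+bt)/6\big).$$
Also, $\Pr(X>x)\le3^Le^{-x}$, and $x\ge AL(1+bt)/6$. For large $A_0$ it follows that
$$\Pr(G_k>t)\le5\cdot2^k\exp\big(-cA2^k(1+bt)\big),$$
where $c$ does not depend on $A_0$. Integrating,
$$\big(\mathbb EG_k^{r_k}\big)^{1/r_k}\le\frac{Ck}{A2^kb}\,e^{-cA2^k/k}.$$

Fix $A_0$ so large that the right side is at most $4^{-k}/(32b)$ for every $k\ge1$. The blocks are independent, and the tail bound controls all moments. By Chebyshev's inequality, with probability tending to $1$, the $r_k$-th power mean of $G_k$ over the blocks is at most $4^{-k}/(16b)$ for every $k$.

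*5. The LP decoder succeeds.* Assume this event, and let $\mathbf f\in\mathcal Q$. On each block, $\mathbf f$ gives the marginals of $\mathbf c+\mathbf x$ for a random inner codeword $\mathbf x$. Let $\nu$ be the expected total number of bursts. Then $u(P_k)\le2^k\nu$.

Charge each burst of level $k$ to one of its nonzero symbols in $P_k$. Write $G_k(v)$ for the value of $G_k$ in the block of $v$. By Proposition 4.1, the score of $\mathbf c$ exceeds that of $\mathbf f$ by at least
$$m\Big(\frac\nu{2b}-\sum_k\sum_{v\in P_k}G_k(v)u_v\Big)\ \ge\ m\Big(\frac\nu{2b}-\sum_k\frac{2^{-k}\nu}{4b}\Big)\ \ge\ \frac{m\nu}{4b}.$$
This is positive unless $\nu=0$, that is, unless $\mathbf f$ is the point mass at $\mathbf c$. $\square$

## 6 A Lower Bound on the Gap to Capacity

**Theorem 6.1.** *For all $\kappa$ and $\Delta$ there are $B$ and $q_0$ with the following property. Consider a $\kappa$-regular channel with parameter $J$ and $q\ge q_0$. Let $\mathcal H$ be any matrix over $\mathbb F_q$ with $n$ columns, each of weight at most $\Delta$. If the LP decoder fails with probability $P_e$ on a uniformly random codeword, then*
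$$\Big(J-\frac{\log|\mathcal C|}n\Big)_++P_e+\frac1n\ \ge\ m^{-B}.$$

By Proposition 2.2, any sequence of such codes with $n\to\infty$ and $P_e\to0$ eventually stays at least $m^{-B}/2$ below capacity.

The proof shows that a code near capacity has few small sets of low rank. This allows us to build, from pure noise, a point of $\mathcal Q$ whose score exceeds that of a transmitted codeword.

**Proof.** Assume $\Delta\ge2$. Let $\delta$ denote the left side, and suppose that $\delta<m^{-B}$. Put
$$w=J+\kappa^{-1}\log m,\qquad K=K_0\log m,\qquad s=m/K,\qquad \zeta=m^{-4}.$$
We choose the constant $K_0$ first and $B$ last.

Regard each coordinate $v$ as a linear functional on $\mathcal C$. Write $\operatorname{rk}(S)$ for the rank of a set of functionals, and put $\operatorname{rk}(T\mid S)=\operatorname{rk}(T\cup S)-\operatorname{rk}(S)$.

*1. The output is close to pure noise.* Let $\sigma$ be the law of the received word $\mathbf Y$. By Fano's inequality,
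$$D(\sigma\,\|\,p_*^n)=nJ-I(\mathbf c;\mathbf Y)\le m\delta n. \tag{6}$$

*2. Few symbols lie in crowded sets.* Call a set $S$ of coordinates *crowded* if $1\le|S|\le3s$ and $m\operatorname{rk}(S)\le(w+2K)|S|$. For such a set,
$$m\operatorname{rk}(S)+1\le J|S|+C|S|\log m\le J|S|+C\sqrt{\ell|S|\log m}.$$
By (R1) and (2), the total score of the transmitted symbols on $S$ is at least $m\operatorname{rk}(S)+1$ with probability at least $m^{-C}$.

The density of the marginal $\sigma_S$ with respect to $p_*^S$ is an average of $q^{\operatorname{rk}(S)}$ terms. One of these is the exponential of that total score. So the event that the density is at least $2$ has $\sigma_S$-probability at least $m^{-C}$. Its probability under $p_*^S$ is at most half as large. Pinsker's inequality gives $D(\sigma_S\|p_*^S)\ge m^{-C}$.

Take a maximal family of disjoint crowded sets. Call the symbols in these sets *inactive*, and the other symbols *active*. Divergence from a product measure is superadditive over disjoint sets. By (6), at most $m^C\delta n$ symbols are inactive, where $C$ depends on $K_0$ but not on $B$. By maximality, every set $S$ of active symbols with $1\le|S|\le3s$ satisfies
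$$m\operatorname{rk}(S)>(w+2K)|S|. \tag{7}$$

*3. Reduction to checks of weight two and three.* A coordinate that vanishes on $\mathcal C$ is inactive. Give it the point mass at $0$, and delete its column.

Order the terms of each row, and cut the row wherever a partial sum vanishes identically on $\mathcal C$. Each piece has at least two terms. Replace each piece of weight $d>3$ by a chain of $d-2$ checks of weight three, whose $d-3$ new nodes are partial sums, as in [2].

The new graph has at most $(\Delta+1)n$ nodes and $\Delta n$ checks. Each node is a nonzero functional on $\mathcal C$ and lies in at most $\Delta$ checks. By gluing along the chains, any distributions that are feasible for the new checks give a point of $\mathcal Q$.

*4. Closures.* For each node $\phi$, choose a set $S(\phi)$ of at most $3s$ active symbols that maximizes
$$(w+K)|S|-m\operatorname{rk}(S\mid\phi).$$
Use the same set for proportional functionals. The maximum is nonnegative, and $\operatorname{rk}(S\mid\phi)\ge\operatorname{rk}(S)-1$. So (7) gives $|S(\phi)|<s$.

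By maximality, every active set $T$ that is disjoint from $S(\phi)$ and has $|T|\le2s$ satisfies
$$m\operatorname{rk}\big(T\mid S(\phi)\cup\{\phi\}\big)\ge(w+K)|T|. \tag{8}$$
In particular, every active symbol $v$ belongs to $S(v)$.

*5. Nearly consistent marginals.* Let $\mathbf Y'\sim p_*^n$. For an active set $S$, define a random measure on $\mathcal C$ by
$$\mu_S(\mathbf x)=\frac1{|\mathcal C|}\prod_{v\in S}g_{x_v}(Y'_v),$$
and let $\mu_S^\phi$ be its image under the functional $\phi$.

Consider a check with nodes $\phi_1,\phi_2,\phi_3$, and put $S=\bigcup_iS(\phi_i)$. Fix $\phi=\phi_i$ and let $T_0=S\setminus S(\phi)$. Let $\psi(\mathbf x)$ be the average of $\prod_{v\in T_0}g_{x'_v}(Y'_v)$ over the codewords $\mathbf x'$ that agree with $\mathbf x$ on $S(\phi)\cup\{\phi\}$. Then $\mathbb E\psi(\mathbf x)=1$.

Two independent uniform choices of $\mathbf x'$ agree on $T\subseteq T_0$ with probability $q^{-\operatorname{rk}(T\mid S(\phi)\cup\{\phi\})}$. By (R4) and (8),
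$$\mathbb E\psi(\mathbf x)^2\le\sum_{T\subseteq T_0}\theta^{|T_0\setminus T|}e^{w|T|}q^{-\operatorname{rk}(T\mid S(\phi)\cup\{\phi\})}\le(\theta+e^{-K})^{3s}\le1+\eta^2,$$
where $\eta=\sqrt m\,e^{-K/2}$. Now $\psi$ is independent of $\mu_{S(\phi)}$, whose expected mass is $1$. Also, $\mu_S^\phi$ is the image of $\psi\mu_{S(\phi)}$ under $\phi$. Therefore
$$\mathbb E\big\|\mu_S^\phi-\mu_{S(\phi)}^\phi\big\|_1\le\eta .$$
The same calculation, using (7) and no conditioning, gives $\mathbb E|\mu_S(\mathcal C)-1|\le\eta$ for every active $S$ with $|S|\le3s$.

Let $f^\circ_\phi$ be the normalization of $\mu_{S(\phi)}^\phi$, or $U$ if that measure is zero. These distributions are feasible for all checks of weight two.

Call a check of weight three *faulty* if its mass deviation $|\mu_S(\mathcal C)-1|$, or one of its three marginal deviations, exceeds $\zeta/4$. This has probability at most $16\eta/\zeta$. If the check is not faulty, the normalization of $\mu_S$ gives a feasible triple within distance $\zeta$ of $(f^\circ_{\phi_i})$. By Proposition 4.2(1), the distributions
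$$f'_\phi=(f^\circ_\phi+6\zeta U)/(1+6\zeta)$$
are feasible for every check that is not faulty.

*6. Repair of the faulty checks.* The checks of weight two divide the nodes into connected classes of proportional functionals. Each new node forms a class by itself. By (7), a class contains at most $1/\kappa$ active symbols.

Let $F$ be the union of the classes that contain an inactive symbol or a node of a faulty check. Then
$$\mathbb E|F|\le Cn\big(m^C\delta+\eta/\zeta\big),$$
and every class outside $F$ has at most $1/\kappa$ nodes.

Give checks of weight two length $0$, and checks of weight three length $1$. Put
$$t_\phi=2^{-\operatorname{dist}(\phi,F)},\qquad f_\phi=(1-t_\phi)f'_\phi+t_\phi U .$$
On a faulty check, all three distributions equal $U$. On a check of weight two, the two values of $t$ agree. On any other check, Proposition 4.2(2) applies. Thus $\mathbf f$ gives a point of $\mathcal Q$.

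At most $(1+2\Delta/\kappa)^j|F|$ nodes lie within distance $j$ of $F$. Taking $j=\lceil4\log_2m\rceil$ gives
$$\sum_\phi t_\phi\le m^{C_1}|F|+(\Delta+1)nm^{-4},$$
where $C_1$ depends only on $\kappa$ and $\Delta$. Choose $K_0$ so that $m^{C_1}\eta/\zeta\le m^{-4}$. Then choose $B\ge6$ so large that $m^{C_1+C}\delta\le m^{-4}$. We obtain $\mathbb E\sum_\phi t_\phi\le Cnm^{-4}$.

*7. Comparison of scores.* Let $e_v$ be the mass that $f_v$ puts on symbols of score below $J+1$. Suppose that $v$ is active, that $\mu_{S(v)}\ne0$, and that $Y'_v$ is outside the exceptional set of (R4). Since $v\in S(v)$, we then have $e_v\le t_v+6\zeta$. The event $\mu_{S(v)}=0$ has probability at most $\eta$. Hence $\sum_v\mathbb Ee_v\le Cnm^{-4}$. By (R3) and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{val}(\mathbf Y')\ge n(J+1)-\sum_v\mathbb E\big[e_v\,(J+1+M(Y'_v))\big]\ge n(J+1-C/m). \tag{9}$$

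When the decoder succeeds, $\operatorname{val}(\mathbf Y)$ equals the score of $\mathbf c$, whose mean is $nJ$. So (R3) gives
$$\mathbb E\operatorname{val}(\mathbf Y)\le nJ+Cmn\sqrt{P_e}.$$

Marton's inequality [15] states that a law $\sigma$ and a product law $p_*^n$ have a coupling with expected Hamming distance at most $\sqrt{nD(\sigma\|p_*^n)/2}$. Changing $y_v$ to $y'_v$ changes $\operatorname{val}$ by at most $M(y_v)+M(y'_v)$. Using (6), (R3) and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\operatorname{val}(\mathbf Y')\le nJ+Cmn\big(\sqrt\delta+(m\delta)^{1/4}\big)\le n\big(J+Cm^{-1/4}\big).$$
For large $q$ this contradicts (9). $\square$

## 7 Application to Coded Modulation

We now return to the direct PSK mapping of [1].

**Theorem 7.1.** *Fix a signal-to-noise ratio $\gamma>0$, and let $I_q$ be the capacity of $q$-ary PSK over AWGN at that ratio. For every sufficiently large prime $q$, there is a sequence of linear codes over $\mathbb Z_q$ such that:*

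1. *the column weights are at most $11$ and the row weights are at most $(\log q)^2$;*
2. *with one PSK signal per code symbol, the rate is at least $I_q-C(\gamma)/\log q$ nats per channel use;*
3. *the failure probability of the LP decoder, on a uniformly random codeword, tends to $0$.*

**Proof.** Here $W(y\mid x)\propto e^{-\gamma|y-x|^2}$ with $|x|=1$, so $|\iota(x;y)|\le4\gamma|y|$. For $1/2\le|y|\le2$, the posterior of $x$ is within a constant factor of uniform. Under the uniform law, $\operatorname{Re}(y\bar x)$ has variance $|y|^2/2$ when $q\ge3$. Hence (3) holds with $\kappa_0$ depending only on $\gamma$.

Let $\ell=\lceil m/(2I_q)\rceil$. Use the mapper $\varphi(\alpha)=(h_t\alpha+b_t)_{t\le\ell}$, with independent uniform $h_t\ne0$ and $b_t$. This is multiplicative repetition [16] with a random coset [17]. Proposition 3.2 and Theorem 5.1, with $a/b=1/2$, give rate at least $(m/\ell)(1/2-C/m)\ge I_q-C/m$.

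Fix mappers whose failure probability is at most the average. The offsets $b_t$ may be removed, because the noise is rotation invariant. Regard the symbols $h_tc_v$ as code coordinates. Join the $\ell$ copies of each $c_v$ by a path of checks of weight two, and attach the rescaled checks of $\mathcal H$ to the first copy. A check of weight two forces its two distributions to be relabellings of each other, so the LP is unchanged. $\square$

Three further cases follow from Proposition 3.2.

* **Orthogonal modulation.** At $E_s/N_0=\frac12\log q$, Theorem 5.1 gives reliable LP decoding with $E_b/N_0=(1+O(1/\log q))\log2$. By Theorem 6.1, reliable LP decoding with bounded column weight at this symbol energy needs $E_b/N_0\ge(1+(\log q)^{-O(1)})\log2$. No random mapper is involved.

* **Binary images** [18]. Let $q=2^\ell$, and send the bits of $h\alpha+b$, with uniform $h\neq0$ and $b$. Both theorems apply to a fixed binary symmetric or binary-input AWGN channel whose capacity is strictly between $0$ and $1$ bit. With bounded column weight, the best gap under this random scrambling lies between $\ell^{-O(1)}$ and $O(\ell^{-1/3})$.

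* **Discrete channels.** Let $W$ have positive transition probabilities and positive capacity. Let $P$ achieve its capacity, and draw the words $\varphi(\alpha)$ independently, with $\ell=\lceil m/(2I)\rceil$. Theorem 5.1 gives gap $\varepsilon$ with $q=\exp(O(1/\varepsilon))$. The cascaded form of the LP [2] has $O(q^2)$ variables and constraints per nonzero entry of $\mathcal H$. Its size is therefore $\exp(O(1/\varepsilon))$ per channel use.

Theorem 6.1 does not cover unbounded column weights, rings with zero divisors, or mappers designed jointly with the code. For PSK at a fixed signal-to-noise ratio, it applies to the randomly repeated codes used above, but not to arbitrary codes. Whether $1/\log q$ is the exact order of the relative gap remains open.

## References

[1] M. F. Flanagan, V. Skachek, E. Byrne and M. Greferath, "Linear-programming decoding of non-binary linear codes," arXiv:0707.4360, 2007.

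[2] M. F. Flanagan, V. Skachek, E. Byrne and M. Greferath, "Linear-programming decoding of nonbinary linear codes," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] J. Feldman, T. Malkin, R. A. Servedio, C. Stein and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[5] P. O. Vontobel and R. Koetter, "Bounds on the threshold of linear programming decoding," *Proc. IEEE Inf. Theory Workshop*, 2006.

[6] L. Bazzi, B. Ghazi and R. Urbanke, "Linear programming decoding of spatially coupled codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] B. Ghazi and E. Lee, "LP/SDP hierarchy lower bounds for decoding random LDPC codes," arXiv:1410.4241, 2014.

[8] J. Feldman and C. Stein, "LP decoding achieves capacity," *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2005.

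[9] A. Apte et al., "Cycle codes and decoded quantum interferometry," arXiv:2609.40036, 2026.

[10] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[11] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[12] E. L. Blokh and V. V. Zyablov, "Coding of generalized concatenated codes," *Probl. Inf. Transm.*, vol. 10, 1974.

[13] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[14] S. Benabbas, K. Georgiou, A. Magen and M. Tulsiani, "SDP gaps from pairwise independence," *Theory of Computing*, vol. 8, 2012.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[16] K. Kasai, D. Declercq, C. Poulliat and K. Sakaniwa, "Multiplicatively repeated nonbinary LDPC codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

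[17] A. Bennatan and D. Burshtein, "Design and analysis of nonbinary LDPC codes for arbitrary discrete-memoryless channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[18] M. C. Davey and D. J. C. MacKay, "Low-density parity check codes over GF(q)," *IEEE Commun. Lett.*, vol. 2, 1998.
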